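# Beyond Pairwise Comparisons: Which Chart Predicates Can Be Learned from One Tie-Free Example

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive synthesizer is usable only if it asks few questions. Drachsler-Cohen, Vechev and Yahav learn chart patterns, written as conjunctions of pairwise price comparisons, with a linear number of membership queries. We determine how far this guarantee extends among predicates that depend only on the order of the prices.

Fix a finite vocabulary of such predicates that contains $<$, $\le$ and $\ne$. The learner receives $n$ candidate atoms, in which variables may repeat, and one positive chart without ties. We prove that the worst-case number of queries is either $\Theta(n)$ or $2^{\Theta(n)}$, and we give a syntactic criterion that decides which. In the linear case the learner runs in polynomial time. In the exponential case the lower bound holds even for randomized learners with unlimited time.

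The boundary lies very close to the comparisons. If predicates are added together with their negations, then "the head is at least as high as both shoulders" keeps learning linear, while "the head is higher than both shoulders" makes it exponential. We also classify the vocabularies containing $<$ when no chart has ties. Finally, we show that ties in the initial chart can make even pairwise comparisons exponential.

## 1. Introduction

In programming by example, a user who cannot write a specification can often still recognize its instances. Drachsler-Cohen, Vechev and Yahav [10] build on this with SPEX, which learns a conjunction of possibly dependent predicates by asking the user to classify examples. They show that some sets of predicates force exponentially many questions [10, Claim 1]. They also single out one class for a linear guarantee: the comparisons $<,\le,=,\ne$ [10, Claim 2]. This class underlies their application to patterns in stock charts.

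Analysts speak a richer language than comparisons. They say that a point is a peak, that two points form a double top, or that one window has a lower low than another. The designer of a synthesizer needs to know which of these predicates can safely be offered. The general bounds that followed SPEX [7, 8] do not settle this. They are stated in terms of the degree of the hypothesis lattice, and that degree is the unknown.

**This Work.** We answer the question for every finite set of *order predicates* that contains the comparisons, when learning starts from a tie-free positive chart. An order predicate may have any arity, but its value depends only on the relative order of its arguments. Learning is linear if every atom that has a tie-free solution is a conjunction of clauses of three kinds:

- $x\le y$;
- a disjunction of disequalities;
- "the points of $B$ are not all lowest points of a given window containing $B$."

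The same holds with "highest" in place of "lowest" throughout. Every other vocabulary is exponential.

**How the Classification Works.** The lower bounds come from one kind of finite obstruction, which we call a *fork*. Copying a fork produces exponentially many hypotheses that need one question each. The main work is to show that a vocabulary without forks has the form above. We show that the solutions of its atoms survive breaking ties and exchanging neighbouring price levels. We then use these two moves to sort a solution into any chart that satisfies the implied clauses.

**Main Contributions.**

- An explicit linear-or-exponential classification of the finite order vocabularies containing $<,\le,\ne$, for tie-free initial charts (Theorem 1).
- A polynomial-time learner for the linear case that needs no solver (Theorem 2).
- A classification of the vocabularies containing $<$ when no chart has ties. If the vocabulary is closed under negation, it is linear exactly when its nonconstant atoms all compare the lows of two windows, or all compare their highs (Theorem 4).
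- The cost of ties in the initial chart, up to an additive $O(n)$, for atoms of the above form that include the weak comparisons (Theorem 5). In particular, Claim 2 of [10] needs an assumption on ties.

## 2. Overview

This section illustrates the boundary on two nearly identical predicates.

### 2.1 A Running Example

Let $\mathrm{Head}(h,l,r)$ mean $h>l\wedge h>r$. As in [10], a specification may use negated predicates. For $j=1,\dots,N$, consider the five literals

$$r_j\le h,\qquad r'_j\le h,\qquad r_j\ne r'_j,\qquad \neg\mathrm{Head}(h,l,r_j),\qquad \neg\mathrm{Head}(h,l,r'_j).$$

All $5N$ literals hold in any tie-free chart with $l$ highest and $h$ second highest. Dropping one of the last two literals for each $j$ gives $2^N$ weaker patterns.

A chart that separates one of these from the full conjunction must have $l<h$. For each $j$, the retained literal then forces one of $r_j,r'_j$ to equal $h$, and the other must differ from $h$. So the chart is positive for only one of the $2^N$ patterns. Confirming the full conjunction takes $2^N$ questions.

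### 2.2 Our Approach: Finding a Best Question

Now let $\mathrm{Head}$ mean $h\ge l\wedge h\ge r$. Its negation, $h<l\vee h<r$, can only benefit from having more points above $h$. To test this literal, the learner can place above $h$ as many points other than $l,r$ as possible. If that chart is negative, and it has only the unavoidable ties, then so is every chart that violates the literal.

Section 4 constructs such best questions for all three kinds of clause. Section 5 shows that every other vocabulary contains a choice like the one between $r_j$ and $r'_j$.

## 3. Exact Learning of Order Predicates

This section defines the problem and states the classification.

**Charts.** A *chart* over a finite set $V$ of variables is a map $V\to\mathbb R$. Its *blocks* are its nonempty level sets, and its *type* is the list of its blocks from lowest to highest. It is *tie-free* if all blocks are singletons. We identify a chart with its type when the values do not matter. For a block $B$ of $g$, let $\mathrm{below}_g(B)$ be the set of variables strictly below $B$.

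A chart $t$ *refines* $s$ if every strict comparison true in $s$ is true in $t$. The chart $s\circ t$ is obtained from $s$ by ordering each block as $t$ does. It refines $s$, and its ties are the common ties of $s$ and $t$. It satisfies every weak comparison $x\le y$ that both satisfy.

**Specifications.** An *order predicate* is a relation on $\mathbb R$ whose value depends only on the type of its argument tuple. A *vocabulary* $\Gamma$ is a finite set of order predicates, of arity at most $r$. An *atom* is a predicate of $\Gamma$ applied to variables, which may repeat. We regard an atom as a condition on its distinct variables, and write $g\in R$ if $g$ satisfies $R$. A *conjunction* is a conjunction of atoms. Negations are not implicit: the model of [10] is the case in which $\Gamma$ is closed under negation.

**Definition 1 (The Learning Problem).** The learner is given a set $S$ of at most $n$ atoms and an initial chart $e_0$. The target is an unknown conjunction $C\subseteq S$ that $e_0$ satisfies. A chart is *positive* if it satisfies $C$. The learner asks whether charts of its choice are positive, and must output a conjunction equivalent to $C$.

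Atoms false in $e_0$ can be discarded, so we assume there are none. Except in Theorem 5, $e_0$ is tie-free. Questions may have ties, and the output must be correct on charts with ties.

We call $\Gamma$ *linear* if a deterministic learner solves every instance with $O(n)$ questions. We call it *exponential* if, for all large $n$, some instance requires $2^{\Omega(n)}$ questions, even from randomized learners that succeed with probability $2/3$. Constants depend on $\Gamma$.

These are the extreme behaviours. Comparisons on $n$ disjoint pairs need $n$ questions, and one question per truth assignment to $S$ always suffices.

**Definition 2 (Low and High Atoms).** For disjoint sets $B\ne\emptyset$ and $U$, let $\mathrm{bot}(B,U)$ say that $b\le z$ for all $b\in B$ and $z\in B\cup U$. The *low clauses* are:

- (W) $x\le y$;
- (D) $x_1\ne y_1\vee\dots\vee x_h\ne y_h$;
- (L) $\neg\mathrm{bot}(B,U)$.

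An atom is *low* if it is equivalent to a conjunction of low clauses on its own variables. Reversing the order of $\mathbb R$ gives the *mirror images* of these notions: $\mathrm{top}(B,U)$, high clauses and *high* atoms.

**Theorem 1.** *Let $\Gamma$ be a vocabulary containing $<$, $\le$ and $\ne$. If the atoms that have a tie-free solution are all low, or are all high, then $\Gamma$ is linear. Otherwise $\Gamma$ is exponential.*

The criterion is a finite check, since there are finitely many atoms up to renaming and finitely many clauses on the variables of each. Theorem 1 is the combination of Theorems 2 and 3 below.

## 4. The Learning Algorithm

This section gives the learner for low atoms. The learner for high atoms is its mirror image.

### 4.1 The Algorithm in a Nutshell

The learner replaces each atom by its low clauses, obtaining a set $K$ of $m=O(n)$ clauses. Comparisons of a variable with itself are omitted. It then decides which clauses of $K$ the target implies. It first learns the tie-free positive charts, and then settles everything about ties in one batch of questions.

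```
Algorithm 1: Learn(S, e0)
 1  K = the low clauses of the atoms of S
 2  T = the precedence clauses of K
 3  while some minimal set M = M_T(c) has not been tested:
 4      test M by asking e_T(c)
 5      if the answer is positive: T = T \ M
 6  I = the (W) clauses of K whose precedence clause is in T
 7  for each (D) or (L) clause c of K:
 8      ask the probes of c
 9      if all are negative: add c to I
10  return the atoms of S whose clauses all lie in I
```

### 4.2 Learning the Tie-Free Charts

A *precedence clause* $(y,U)$ says that $y>\min U$. We call $y$ its *head*. On tie-free charts, $x\le y$ is the precedence clause $(y,\{x\})$, and $\neg\mathrm{bot}(\{y\},U)$ is $(y,U)$. All other clauses of $K$ are true on such charts.

For a set $Z$ of variables, define $P_T(Z)$ greedily. Start with an empty list. Repeatedly append an unlisted variable $y\notin Z$ such that every $(y,U)\in T$ has a member of $U$ already listed.

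For $c=(y,U)\in T$, put $P=P_T(U\cup\{y\})$. The tie-free chart $e_T(c)$ lists, from the bottom up, $P$ in greedy order, then $y$, then the other variables in the order of $e_0$. Put

$$M_T(c)=\{(y,U')\in T: U'\cap P=\emptyset\}.$$

Such a set is *minimal* if it is inclusion-minimal among the sets $M_T(c)$, $c\in T$.

**Claim 1.** *Lines 3–5 ask at most $2m$ questions. Afterwards, the tie-free solutions of $T$ are exactly the tie-free positive charts, and each removed clause is violated by one of them.*

Intuitively, any two tested sets are nested or disjoint. The proof is in Appendix A.

### 4.3 Learning the Ties

Let $\preceq$ be the partial order generated by the clauses selected in line 6. Let $c$ be a (D) or (L) clause. Its negation is a conjunction of weak comparisons. Together with $\preceq$, these generate a preorder $\preceq_c$.

The order $\preceq$ is antisymmetric because $e_0$ is tie-free. Hence every class of $\preceq_c$ with more than one element contains both sides of a comparison of $\neg c$. We define the *special classes* as follows.

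- If $c=\neg\mathrm{bot}(B,U)$, the class containing $B$ is the only special class.
- If $c$ is a (D) clause, the special classes are those with more than one element. There are at most $r/2$ of them. In this case we put $U=\emptyset$.

In both cases all other classes are singletons.

There is one *probe* of $c$ for each ordering $B_1,\dots,B_h$ of the special classes. Put $P_i=P_T(U\cup B_i\cup\dots\cup B_h)$. The probe lists, from the bottom up,

$$P_1,\ B_1,\ P_2,\ B_2,\ \dots,\ P_h,\ B_h,\ V,$$

skipping variables already listed. Each $P_i$ is listed in greedy order, and $V$ in the order of $e_0$. Each $B_i$ is one block, and there are no other ties.

**Claim 2.** *The target implies a (W) clause of $K$ if and only if line 6 selects it. It implies a (D) or (L) clause of $K$ if and only if all probes of that clause are negative.*

### 4.4 Complexity Analysis

**Theorem 2.** *If all atoms of $S$ are low and $e_0$ is tie-free, Algorithm 1 learns the target with at most $(2+\lfloor r/2\rfloor!)\,m=O(n)$ questions. For fixed $\Gamma$ it runs in polynomial time.*

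The proofs are in Appendix A.

## 5. The Lower Bound

This section shows that Algorithm 1 and its mirror image cover every linear vocabulary containing the comparisons. All proofs are in Appendix A.

### 5.1 Forks

**Definition 3 (A Fork).** Let $\Phi_1(\bar x,\bar y)$ and $\Phi_2(\bar x,\bar y)$ be conjunctions, with *shared* variables $\bar x$ and *private* variables $\bar y$. For a real tuple $a$, the *fibre* of $\Phi_i$ over $a$ is $\{b:\Phi_i(a,b)\}$. The pair is a *fork* if:

- (F1) $\Phi_1\wedge\Phi_2$ has a tie-free solution;
- (F2) over every $a$, the two fibres are equal or disjoint;
- (F3) over some $a$, they are disjoint and both nonempty.

A *tie-free fork* is defined in the same way, with all charts required to be tie-free. Adding $\ne$ between all its variables turns it into a fork.

**Claim 3.** *A vocabulary with a fork is exponential. A vocabulary with a tie-free fork is exponential over the domain of tie-free charts.*

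### 5.2 Exchanging Neighbours

Call a relation on tie-free charts *definable* if it is a projection of the set of tie-free solutions of a conjunction. Let $\mathrm{Betw}(x,y,z)$ say that $y$ lies between $x$ and $z$. The next two claims assume only that $\Gamma$ contains $<$.

**Claim 4.** *If $\mathrm{Betw}$ is definable, there is a tie-free fork.*

**Claim 5.** *Suppose neither $\mathrm{Betw}$ nor $x<\max(y,z)$ is definable. Let $a,b$ be tie-free solutions of an atom $R$. Let $w$ be immediately below $y$ in $a$, and suppose $\mathrm{below}_b(y)\subseteq\mathrm{below}_a(y)\setminus\{w\}$. Then exchanging $w$ and $y$ in $a$ gives a solution of $R$.*

### 5.3 Breaking Ties

From here to the end of the section, $\Gamma$ contains $<,\le,\ne$. In the running example, an atom required a tie in one situation but not in another. Any such behaviour yields a fork.

**Claim 6.** *Suppose $\Gamma$ has no fork, and let $R$ be an atom with a tie-free solution. If $s\in R$, and $s'$ refines $s$ and satisfies all weak comparisons implied by $R$, then $s'\in R$.*

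### 5.4 Choosing a Side

A *frame* $F(\bar z,x,y,u)$ is a conjunction of comparisons saying that:

- the tuple $\bar z$, which may be empty, is strictly increasing;
- $x,y,u$ all lie in one prescribed open interval cut out by $\bar z$;
- $x\le y$, $u\ne x$ and $u\ne y$.

We say that $\Gamma$ *leans high* if $x<\max(y,z)$ is definable, or if some conjunction is equivalent to $F\wedge(x=y\Rightarrow x<u)$ for a frame $F$. *Leaning low* is the mirror image.

**Claim 7.** *If $\Gamma$ leans both high and low, it has a fork.*

**Claim 8.** *If $\Gamma$ has no fork and does not lean high, every atom with a tie-free solution is low.*

**Theorem 3.** *Let $\Gamma$ contain $<,\le,\ne$. Suppose that, among the atoms with a tie-free solution, some atom is not low and some atom is not high. Then $\Gamma$ is exponential.*

## 6. Technical Analysis Patterns

This section applies the classification to the setting of [10], and then varies the assumption on ties.

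### 6.1 Extending the Vocabulary

Table 1 lists predicates that are added to the comparisons, each together with its negation.

| Added predicates | Meaning | Questions |
|---|---|---|
| $\mathrm{top}(\{h\},U)$ | $h$ is a highest point of a window | $\Theta(n)$ |
| $\mathrm{top}(\{x,y\},U)$ | a double top | $\Theta(n)$ |
| $x=y\wedge u=v$ | equal peaks and equal lows | $\Theta(n)$ |
| all of the above | | $\Theta(n)$ |
| $h>l\wedge h>r$ | a strict peak | $2^{\Theta(n)}$ |
| $\mathrm{top}(\{h\},\{l,r\})$ and $\mathrm{bot}(\{h\},\{l,r\})$ | weak peaks and weak troughs | $2^{\Theta(n)}$ |
| $x=y\ge u$ and $x=y\le u$ | double tops and double bottoms | $2^{\Theta(n)}$ |

*Table 1. Learning from a tie-free initial chart, with windows of bounded size.*

In the first four rows every atom is high. The fifth row is the running example. The last two rows lean both ways.

### 6.2 Charts Without Ties

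A designer may exclude ties altogether, both from the questions and from the correctness requirement. Strict peaks then become harmless, but peaks and troughs still cannot be mixed.

**Theorem 4.** *Let $\Gamma$ contain $<$, and let the domain consist of the tie-free charts. If every satisfiable atom is a conjunction of clauses $y>\min U$, or every satisfiable atom is a conjunction of clauses $y<\max U$, then $\Gamma$ is linear. Otherwise it is exponential.*

*If $\Gamma$ is also closed under negation, it is linear exactly when all nonconstant atoms have the form $\min X<\min Y$, or all have the form $\max X<\max Y$, for disjoint nonempty sets $X,Y$.*

### 6.3 Ties in the Initial Chart

For an arbitrary initial chart, put $\tau=\sum_B(2^{|B|}-2)$, where $B$ ranges over the blocks of $e_0$.

**Theorem 5.** *If the atoms of $S$ are all low or all high, then $\tau+O(n)$ questions suffice. If $S$ contains $x\le y$ for all distinct $x,y$ tied in $e_0$, then every deterministic learner needs at least $\tau$ questions.*

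For a flat initial chart on $k$ points, the instance of [10] has $O(k^2)$ literals and needs at least $2^k-2$ questions. So Claim 2 of [10] does not hold for arbitrary initial charts. Blocks of bounded size, as in a Two Tops chart, add only $O(1)$ questions per point. The proofs of Theorems 4 and 5 are in Appendix A.

## 7. Related Work

**Learning Conjunctions of Predicates.** The closest work is [10] and its successor by Bshouty, Drachsler-Cohen, Vechev and Yahav [7]. The latter learns conjunctions from an acyclic set of variable inequalities with at most one query per inequality. It also bounds the query complexity of any predicate set, from both sides, by the number of immediate descendants in its Hasse diagram. Bshouty and Makhoul [8] give further bounds in terms of the degree of this diagram. Theorem 1 covers order predicates of every arity and says which side each vocabulary is on.

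The counting in Claim 3 is the standard teaching argument [1, 11], also used in [7]. Forks abstract the construction of [10, Claim 1], in which $x_0$ is shared and the two branches are $x_0\vee x_j$ and $x_0\vee\neg x_j$.

**Constraint Acquisition.** Learning constraint networks can require exponentially many membership queries [4]. This motivated queries on partial assignments [3], for which Bessiere, Carbonnel and Katsirelos [2] prove a dichotomy for binary languages. Chen and Valeriote [9] classify the learnability of solutions to conjunctive queries over finite structures. Our learner has an infinite domain and may ask only about complete charts.

**Temporal Constraints.** Order predicates are the temporal relations of Bodirsky and Kára [6], who classify the complexity of their satisfiability problems. The use of betweenness as the basic obstruction comes from their work, and $s\circ t$ corresponds to their operation *lex*. Claim 5 is an elementary, tie-free counterpart of their analysis of languages that cannot define betweenness. Related clause forms appear in [5]. We do not claim that structural phenomenon as new.

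The boundary for learning differs from the boundary for satisfiability. The clause $x\ne y\vee u\le v$ and the comparisons are Ord-Horn, so their satisfiability problem is polynomial [14]. Yet this clause implies no nontrivial weak comparison and is not preserved by refinement. It is therefore neither low nor high, and learning it is exponential.

**Precedence Constraints.** The clauses $y>\min U$ are AND/OR precedence constraints [13], and their solutions form antimatroids [12]. The greedy construction of $P_T(Z)$ is standard in that theory.

## 8. Conclusion

For finite order vocabularies that contain the comparisons, learning from a tie-free chart is either linear or exponential. The linear guarantee of [10] extends to the low vocabularies and to the high vocabularies, and to no others. Our lower bounds use the comparisons and allow repeated variables. We have not classified the vocabularies without these features, or predicates that perform arithmetic on prices.

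## A. Proofs

### A.1 Section 4

By *target clauses* we mean the clauses of the atoms of $C$.

**Claim 1 Proof.** Call a set *$T$-feasible* if it can be listed so that, for each listed $y$ and each $(y,U)\in T$, a member of $U$ precedes $y$. We use two facts.

- (G1) $P_T(Z)$ contains every $T$-feasible set disjoint from $Z$. Otherwise the first missing member of that set could be appended to the greedy list.
- (G2) If a list is completed in the order of $e_0$, no clause whose head is in the completion is violated. This is because everything below the head in $e_0$ precedes it.

By (G2), the clauses of $T$ violated by $e_T(c)$ are exactly $M_T(c)$, and this set contains $c$. So each removed clause is violated by a tie-free positive chart, and $T$ always contains the precedence clauses of the target. Hence the test of $M$ is positive exactly when $M$ contains none of them.

Let $c=(y,U)$, let $T'\subseteq T$, and let $c'=(y,U')\in M_T(c)\cap T'$. The set $P_T(U\cup\{y\})$ is $T'$-feasible and avoids $U'\cup\{y\}$. By (G1),

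$$M_{T'}(c')\subseteq M_T(c).\tag{1}$$

Taking $T'=T$ shows that a minimal set equals $M_T(c')$ for each of its members $c'$.

Suppose $M$ is tested at $T$, and $M'$ is tested later at $T'$. If they share a clause $c'$, then $M'=M_{T'}(c')\subseteq M$ by (1). So the tested sets are distinct, nonempty, and pairwise nested or disjoint. There are at most $2m$ such sets.

At termination, every tie-free solution of $T$ is positive. Conversely, suppose a tie-free positive chart $g$ violates $T$. Choose a violated clause $c=(y,U)$ with $y$ as low as possible in $g$. The set $\mathrm{below}_g(y)$ is $T$-feasible and avoids $U\cup\{y\}$. By (G1), $g$ violates all of $M_T(c)$.

Take a minimal $M\subseteq M_T(c)$. It contains no precedence clause of the target, and it has been tested. So it was removed from $T$, a contradiction. ∎

**Claim 2 Proof.** The (D) and (L) clauses are disjunctions of strict comparisons, so refinement preserves them. By Claim 1, $\preceq$ includes the (W) clauses of the target. Hence:

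$$\text{if } g \text{ is positive and } g' \text{ satisfies } \preceq, \text{ then } g\circ g' \text{ is positive.}\tag{2}$$

If a positive $g$ violates $x\le y$, so does the tie-free positive chart $g\circ e_0$. Together with Claim 1, this proves the statement about (W) clauses. In particular, every positive chart satisfies $\preceq$.

Now let $c$ be a (D) or (L) clause. Every probe violates $c$: the special classes are tied, and no member of $U$ is below $B_1$. So if the target implies $c$, all probes are negative.

Conversely, let a positive chart $g_0$ violate $c$. Then $g_0$ satisfies $\preceq_c$. Choose a chart $g'$ that satisfies $\preceq_c$ and whose blocks are its classes. By (2), $g=g_0\circ g'$ is positive. It violates $c$, and its blocks are the classes of $\preceq_c$.

Let $q$ be the probe that orders the special classes as $g$ does. It has the same blocks as $g$. For each block $B$ of $q$, we find a positive chart $g_B$ in which $B$ is a block and

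$$\mathrm{below}_{g_B}(B)\subseteq\mathrm{below}_q(B).\tag{3}$$

- For $B=B_i$, take $g_B=g$. The set $\mathrm{below}_g(B_i)$ is an initial segment of the tie-free positive chart $g\circ e_0$, so it is $T$-feasible. It avoids $U\cup B_i\cup\dots\cup B_h$. By (G1) it lies in $P_i$.
- For a singleton listed as part of $P_i$, take the greedy list of $P_i$ completed in the order of $e_0$. This chart is positive by (G2) and Claim 1.
- For a singleton listed as part of $V$, take $e_0$.

The probe $q$ satisfies the (D) clauses of the target, since it has the blocks of $g$. If it violated a target clause $x\le y$ with $y$ in the block $B$, then by (3) so would $g_B$. If it violated a target clause $\neg\mathrm{bot}(B',U')$, then $B'$ would lie in one block $B$, with no member of $U'$ below it. By (3), $g_B$ would violate the same clause. So $q$ is positive. ∎

**Theorem 2 Proof.** By Claim 2, the output consists of the atoms of $S$ that the target implies. These include the target's own atoms, so the output is equivalent to the target. The count follows from Claim 1 and the bound of $\lfloor r/2\rfloor!$ probes per clause. All steps are greedy constructions, transitive closures or comparisons of sets. ∎

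### A.2 Section 5

**Claim 3 Proof.** Take $N$ disjoint copies $\bar y_1,\dots,\bar y_N$ of the private variables. For $\sigma\in\{1,2\}^N$, put

$$C_*=\bigwedge_j(\Phi_1\wedge\Phi_2)(\bar x,\bar y_j),\qquad C_\sigma=\bigwedge_j\Phi_{\sigma_j}(\bar x,\bar y_j).$$

Let $S$ consist of the $O(N)$ atoms of $C_*$. Copying the solution in (F1), and perturbing the copies slightly, gives a tie-free $e_0$ that satisfies $C_*$.

Suppose a chart satisfies $C_\sigma$ but not $C_*$. Some $\bar y_j$ lies in one fibre and not the other, so by (F2) the fibres are disjoint. Each $\bar y_j$ then lies in exactly one fibre, and the chart determines $\sigma$. By (F3), such a chart exists for every $\sigma$. For a tie-free fork it can be perturbed to be tie-free.

Thus no $C_\sigma$ is equivalent to $C_*$, and each question separates $C_*$ from at most one $C_\sigma$.

Run a learner that asks at most $Q$ questions on the target $C_*$. For some $\sigma$, it asks a separating question with probability at most $Q/2^N$. Otherwise it behaves identically on the target $C_\sigma$. Success probability $2/3$ on both targets requires $Q\ge2^N/3$. ∎

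Definable relations are closed under projection and renaming. They are also closed under conjunction: use disjoint auxiliary variables, and perturb their values to avoid ties. We write a tie-free type as a word, lowest variable first.

**Claim 4 Proof.** Let $H$ be

$$y_1<s\ \wedge\ y_2<s\ \wedge\ \mathrm{Betw}(s,k,p)\ \wedge\ \mathrm{Betw}(w,k,p)\ \wedge\ \mathrm{Betw}(y_1,w,y_2),$$

with each $\mathrm{Betw}$ replaced by its defining conjunction. Put $\Phi_i=H\wedge y_i<k$. The shared variables are $s$ and $k$, and all others are private.

If $s<k$, then $H$ implies $y_1<k$ and $y_2<k$, so the fibres are equal. If $s>k$, then $H$ implies $w>k$. Hence some $y_i$ exceeds $k$, and the fibres are disjoint.

The type $y_1\,w\,y_2\,s\,k\,p$ gives (F1). The types $p\,y_1\,k\,w\,y_2\,s$ and $p\,y_2\,k\,w\,y_1\,s$ give (F3). ∎

**Claim 5 Proof.** *Step 1: three relations are not definable, because each would define $\mathrm{Betw}$.*

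1. $J(x,y,z)=\{xyz,\,yzx\}$. The formula $\exists z\,(J(x,y,z)\wedge J(x,y',z))$ says that $x$ is not between $y$ and $y'$. Saying this of two of three variables defines $\mathrm{Betw}$.
2. $\Delta(x,y,u,v)=\{xyuv,\,yxvu\}$. The formula $\exists u,v\,(\Delta(x,y,u,v)\wedge\Delta(y,z,u,v))$ is $\mathrm{Betw}(x,y,z)$.
3. Any relation consisting of exactly three of $xyuv$, $yxuv$, $xyvu$, $yxvu$. By renaming, any one of the four can be made the missing one. Intersecting two such relations gives $\Delta$.

*Step 2: for distinct tie-free $a,b\in R$, some pair adjacent in $a$ and inverted by $b$ can be exchanged in $a$ without leaving $R$.*

Inversions are taken relative to $a$. Among the tie-free solutions other than $a$ whose inversions are all inversions of $b$, choose $b'$ with the fewest. Conjoin $R$ with the strict comparisons common to $a$ and $b'$. The only tie-free solutions are now $a$ and $b'$.

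If two inverted pairs shared a variable, projecting onto their three variables would give $J$ or $\mathrm{Betw}$. So the inverted pairs are disjoint. Each is then adjacent in $a$, since a variable lying between the members of an inverted pair is inverted with one of them. If there were two such pairs, projecting onto them would give $\Delta$. So there is exactly one.

*Step 3: induction on the number of inversions between $a$ and $b$.*

The chart $b$ has $y<w$, so $a\ne b$. Let $a_1\in R$ come from Step 2. If the exchanged pair is $\{w,y\}$, we are done. It is not $y$ and its upper neighbour, because that neighbour is also above $y$ in $b$. Two cases remain.

- *The pair is disjoint from $\{w,y\}$.* By induction, exchanging $w,y$ in $a_1$ stays in $R$. Use comparisons to fix the order of all pairs except these two, and project onto their four variables. The result contains three of the four types in item 3, so it contains the fourth.
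- *The pair is $\{v,w\}$, where $a=\cdots vwy\cdots$.* Then $b$ has $y<w<v$. Starting from $a_1=\cdots wvy\cdots$, two applications of the induction hypothesis give $\cdots wyv\cdots\in R$ and $\cdots ywv\cdots\in R$. Fix the order of all pairs not contained in $\{v,w,y\}$, and project onto these three variables. The result contains all four types in which $w$ is not highest. If it missed $vyw$, intersecting it with its image under $v\leftrightarrow y$ would define $w<\max(v,y)$. So it contains $vyw$. ∎

For Claim 6 we need some terms. Let $e$ be tie-free. A chart $t$ *inverts* a pair if $x<y$ in $e$ and $y<x$ in $t$. A *face* of $e$ is a chart with no inversions. A face is determined by the set of gaps between neighbours of $e$ that it closes into ties. We identify it with this set, so that $e=\emptyset$.

The next lemma generalizes the running example.

**Lemma A.** *Let $e$ be tie-free. Let $B$ be a block of a chart $t$ with $|B|\ge2$, and let $v$ be the member of $B$ that is highest in $e$. Let $\Phi$ be a conjunction whose solutions are $t$ and the members of a nonempty family $D$ of faces of $e$, closed under subsets. Suppose that:*

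1. *$\Phi$ implies $b\ne z$ for all $b\in B$ and $z\notin B$;*
2. *raising $v$ by any amount in a chart of type $t$ violates $\Phi$;*
3. *either $t$ inverts a pair outside $B$, or no $z$ has $v<z$ in $e$ and $z<v$ in $t$.*

*Then there is a fork. The mirror-image statement also holds.*

*Proof.* Let $\bar z$ be the variables outside $B$. Let $B'$ be a fresh copy of $B$, with $v'$ the copy of $v$. Put

$$H=\Phi(\bar z,B)\wedge\Phi(\bar z,B')\wedge v\le v_1\le v'\wedge v\le v_2\le v'\wedge v_1\ne v_2.$$

Let $E_i$ be $\Phi(\bar z,B)$ with $v_i$ in place of $v$, and let $\Phi_i=H\wedge E_i$. Only $v_1$ and $v_2$ are private.

We check (F2). If the shared values violate either copy of $\Phi$, both fibres are empty. If $(\bar z,B)$ has type $t$, then by condition 2, $\Phi_i$ forces $v_i=v$. Since $v_1\ne v_2$, the fibres are disjoint.

Otherwise $(\bar z,B)$ has a type in $D$. We show that every $z$ in $\bar z$ above $v$ is also above $v'$. Such a $z$ is above $v$ in $e$.

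- If $(\bar z,B')$ has a type in $D$, then $v'\le z$.
- If $(\bar z,B')$ has type $t$, then $t$ inverts no pair outside $B$, since $\bar z$ is also part of a face of $e$. Condition 3 gives $v'\le z$.

By condition 1, $v'<z$ in both cases. So, under $H$, replacing $v$ by $v_i$ either keeps the type or opens the gap below $v$. The new type lies in $D$. Hence $H$ implies $E_1$ and $E_2$, and the fibres are equal.

For (F1), take $(\bar z,B)$ of type $e$, shift $B$ slightly upward to obtain $B'$, and choose $v<v_1<v_2<v'$. For (F3), do the same with type $t$, and choose $(v_1,v_2)=(v,v')$ or $(v',v)$. ∎

**Claim 6 Proof.** For $e,t\in R$, let $\Phi_{e,t}$ be $R$ conjoined with all comparisons $<,\le,\ne$ true in both $e$ and $t$. If $e$ is tie-free, this conjunction satisfies condition 1 of Lemma A for every block of $t$.

*Step 1: for every atom $R$, if $e\in R$ is tie-free and $t\in R$ is a face of $e$, then all subsets of $t$ are in $R$.*

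Take a counterexample with the fewest variables, and then with $|t|$ least. Clearly $|t|\ge2$. The solutions of $\Phi_{e,t}$ are the subsets of $t$ that lie in $R$. Let $D$ consist of those other than $t$. By minimality $D$ is closed under subsets, so $t\setminus\{i\}\notin R$ for some gap $i\in t$.

Suppose $\{j\}\in D$ with $j\ne i$. Identifying the two variables at gap $j$ gives an atom with fewer variables, for which $\{j\}$ is a tie-free solution. The faces $t$ and $t\setminus\{i\}$ make it a smaller counterexample. Hence $D\subseteq\{\emptyset,\{i\}\}$.

If $|t|=2$, then $i$ is the highest or lowest gap of its block. If $|t|\ge3$, removing any one gap from $t$ leaves $R$. In either case, up to mirror image, opening the highest gap of some block $B$ of $t$ violates $R$.

Raising the top variable of $B$ either opens just this gap or violates a strict comparison of $\Phi_{e,t}$. This is condition 2 of Lemma A. Condition 3 holds because $t$ has no inversions. So there is a fork, a contradiction.

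*Step 2: if $e\in R$ is tie-free and $t\in R$, then $t\circ e\in R$.*

Take a counterexample in which $e$ and $t$ satisfy as many common comparisons as possible. The chart $t$ has a tie, or else $t\circ e=t$. It has an inversion, or else $t\circ e=e$.

Let $s\ne e$ be a tie-free solution of $\Phi_{e,t}$. It orders the ties of $t$ as $e$ does, so $t\circ s=t\circ e$. A pair inverted by $s$ is also inverted by $t$, so $s$ and $t$ have more common comparisons than $e$ and $t$. This contradicts our choice. Thus $e$ is the only tie-free solution.

Let $s\ne t$ be any solution of $\Phi_{e,t}$. A pair on which $s$ and $t$ differ is strictly ordered by $s$ as in $e$. So $e$ and $s$ have more common comparisons than $e$ and $t$, and $s\circ e\in R$. This chart is a tie-free solution of $\Phi_{e,t}$, so it equals $e$. Thus the solutions other than $t$ form a family $D$ of faces of $e$. By Step 1, $D$ is closed under subsets.

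Let $B$ be a block of $t$ with $|B|\ge2$. Let $u$ and $v$ be its lowest and highest members in $e$. Condition 2 of Lemma A holds whenever some inversion avoids $v$, since raising $v$ then breaks a tie of $t$ and keeps an inversion. In particular, if $t$ inverts a pair outside $B$, the lemma applies.

Otherwise every inversion pairs a member of $B$ with a variable outside $B$. Say that $b\in B$ *rises* if some $z$ is above it in $e$ and below it in $t$. Say that it *falls* in the opposite case. If any member rises, so does $u$. If any member falls, so does $v$. It cannot be that $v$ rises and $u$ falls, since the two witnesses would form an inverted pair outside $B$. There are three cases.

- *$v$ rises.* Then an inversion avoids $u$, and $u$ does not fall. The mirror image of Lemma A applies.
- *$v$ does not rise, and $u$ is in an inversion.* Lemma A applies.
- *$u$ is in no inversion.* Then nothing rises, so $v$ falls. The mirror image of Lemma A applies.

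Each case gives a fork, a contradiction.

*Step 3: the claim.*

Let $e\in R$ be tie-free, and put $f=s'\circ e$. This is a tie-free refinement of $s$ that satisfies the weak comparisons implied by $R$. By Step 2, $R$ contains a tie-free refinement of $s$. Choose such a refinement $g$ with the fewest inversions relative to $f$.

Suppose $g\ne f$. Some neighbours $x<y$ of $g$ have $y<x$ in $f$. Both charts refine $s$, so $x=y$ in $s$. By Step 1, the chart $g'$ obtained from $g$ by tying $x$ and $y$ is in $R$.

Since $f$ violates $x\le y$, the atom $R$ does not imply this comparison. So some solution has $y<x$, and by Step 2 some tie-free solution $e'$ does. By Step 2 again, $g'\circ e'\in R$. This chart is $g$ with $x$ and $y$ exchanged. It refines $s$ and is closer to $f$, a contradiction.

Thus $f\in R$. Both $s$ and $s'$ are faces of $f$, and $s'\subseteq s$. Step 1 gives $s'\in R$. ∎

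**Claim 7 Proof.** Up to mirror image there are three cases.

*Both $x<\max(y,z)$ and $x>\min(y,z)$ are definable.* Their conjunction is betweenness, so Claim 4 applies.

*There are conjunctions $\Psi\equiv F\wedge(x=y\Rightarrow x<u)$ and $\Psi'\equiv F'\wedge(x=y\Rightarrow x>u)$.* Give the two frames disjoint tuples $\bar z$. Put $\Phi_1=\Psi\wedge F'$ and $\Phi_2=\Psi'\wedge F$, with only $u$ private.

*There is such a $\Psi$, and $x>\min(y,z)$ is definable.* Let the conjunction $\Theta$ define $x>\min(u_1,u_2)$, with $\ne$ added between all its variables. Put

$$\Phi_i=\Theta\wedge F(\bar z,x,y,u_1)\wedge F(\bar z,x,y,u_2)\wedge\Psi(\bar z,x,y,u_i),$$

with $\bar z,x,y$ shared.

In the last two cases, both fibres are empty if the shared values violate a frame. Otherwise the fibres are equal when $x<y$, and they are disjoint and nonempty when $x=y$. Taking $x<y$ and generic values gives (F1). ∎

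**Claim 8 Proof.** By Claim 4, $\mathrm{Betw}$ is not definable, so Claims 5 and 6 both apply. Let $R$ be an atom with a tie-free solution $e$.

*Step 1: exchanging blocks.* Let $a,b\in R$ both have $Y$ as a block, and let $b$ have no other ties. Let $W$ be the block immediately below $Y$ in $a$, and suppose $\mathrm{below}_b(Y)\subseteq\mathrm{below}_a(Y)\setminus W$. We show that the chart $a^*$, obtained from $a$ by exchanging $W$ and $Y$, is in $R$.

We use induction on the number of tied pairs of $a$ outside $Y$. If there are none, identify the variables of $Y$ and apply Claim 5 to the resulting atom.

Otherwise let $B\ne Y$ be a block of $a$ with $|B|\ge2$. Split it into two adjacent blocks $B_1<B_2$, with $B_1$ an initial segment of $B$ in $e$. By Claim 6, the resulting chart $a'$ is in $R$. Identify the variables within each block of $a'$, obtaining an atom $R'$ whose variables are these blocks. Suppose $a^*\notin R$.

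- *Case $B\ne W$.* By induction, exchanging $W$ and $Y$ in $a'$ stays in $R$. Let $\bar x$ list the blocks other than $W$ and $Y$. Conjoin $R'$ with comparisons that order $\bar x$ as in $a'$, except that $B_1<B_2$ is relaxed to $B_1\le B_2$. Also require $W$ and $Y$ to be distinct and to lie in the interval of $\bar x$ that they occupy in $a'$.

  Of the four types these comparisons allow, only $a^*$ violates $R'$. So the resulting conjunction $\Psi(\bar x,W,Y)$ adds to them exactly the condition $B_1=B_2\Rightarrow W<Y$. Then $\Psi(\bar x,p,q)$ and $\Psi(\bar x,q,p)$ form a fork with private variables $p,q$.

- *Case $B=W$.* Here $a'=\cdots B_1B_2Y\cdots$. Two applications of the induction hypothesis give $\cdots B_1YB_2\cdots\in R$ and $\cdots YB_1B_2\cdots\in R$. Let $F$ be the frame with $(x,y,u)=(B_1,B_2,Y)$, in which $\bar z$ lists the other blocks, placed as in $a'$.

  Of the five types that $F$ allows, only $a^*$ violates $R'$. So $F\wedge R'$ is equivalent to $F\wedge(x=y\Rightarrow x<u)$, and $\Gamma$ leans high.

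Both cases contradict the hypotheses.

*Step 2: sorting.* Let $t$ satisfy every low clause on the variables of $R$ that $R$ implies. We show that $t\in R$, which proves the claim.

The (D) clause that lists the tied pairs of $t$ fails in $t$, so $R$ does not imply it. Hence some $s\in R$ has all the ties of $t$. By Claim 6, $s\circ t\in R$, and this chart has exactly the blocks of $t$.

Among the solutions with these blocks, choose $a$ to share the longest initial list of blocks with $t$. Suppose $a\ne t$. Let $P$ be the union of the shared initial blocks, and let $Y$ be the next block of $t$. Choose $a$, in addition, with $Y$ as low as possible. The block $W$ immediately below $Y$ in $a$ is disjoint from $P$.

Let $U$ be the set of variables above $Y$ in $t$. The clause $\neg\mathrm{bot}(Y,U)$ fails in $t$, so some $s'\in R$ satisfies $\mathrm{bot}(Y,U)$. Let $t'$ be $t$ with every block other than $Y$ ordered by $e$. It satisfies the weak comparisons implied by $R$. By Claim 6, $b=s'\circ t'\in R$.

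In $b$, the set $Y$ is a block, there are no other ties, and $U$ is strictly above $Y$. So

$$\mathrm{below}_b(Y)\subseteq P\subseteq\mathrm{below}_a(Y)\setminus W.$$

Step 1 moves $Y$ below $W$, contrary to the choice of $a$. ∎

**Theorem 3 Proof.** Suppose $\Gamma$ has no fork. By Claim 7, it fails to lean high or fails to lean low. By Claim 8 or its mirror image, the atoms with a tie-free solution are all low or all high. This contradicts the hypothesis. So $\Gamma$ has a fork, and Claim 3 applies. ∎

### A.3 Section 6

**Theorem 4 Proof.** The upper bound is Claim 1 or its mirror image, since lines 3–5 ask only about tie-free charts.

For the lower bound, by Claims 3 and 4 we may assume that $\mathrm{Betw}$ is not definable. Then $x<\max(y,z)$ and $x>\min(y,z)$ are not both definable. Up to mirror image, Claim 5 applies. We show that every satisfiable atom $R$ is a conjunction of precedence clauses.

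Let $t$ satisfy all precedence clauses implied by $R$. Choose $a\in R$ with the longest initial list $P$ in common with $t$. If $a\ne t$, choose it also with the next variable $y$ of $t$ as low as possible. Let $U$ consist of the variables above $y$ in $t$. The clause $(y,U)$ fails in $t$, so some $b\in R$ has $\mathrm{below}_b(y)\subseteq P$. Claim 5 moves $y$ down in $a$, a contradiction. So $t\in R$.

For the last statement, suppose that $R$ and $\neg R$ are both satisfiable conjunctions of precedence clauses. Delete each variable on which $R$ does not depend, by fixing it above all the others. Both relations remain conjunctions of precedence clauses.

If $z$ is lowest in some solution of $R$, then it heads no clause of $R$, so moving $z$ to the bottom preserves $R$. The same holds for $\neg R$. If $z$ could be lowest in both, moving it to the bottom would never change the value of $R$, and $R$ would not depend on $z$. Hence the lowest variable determines the value of $R$. This says that $R$ is $\min X<\min Y$.

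Conversely, $\min X<\min Y$ is the conjunction of the clauses $y>\min X$ over $y\in Y$. ∎

**Theorem 5 Proof.** Assume the atoms are low. For each block $B$ of $e_0$ and each nonempty proper subset $X\subset B$, ask the chart obtained from $e_0$ by lowering $X$ slightly. This takes $\tau$ questions.

Refinement preserves (D) and (L) clauses. So the answer is positive exactly when $X$ is downward closed in the preorder generated by the target's (W) clauses inside $B$.

Split each block along a maximal chain of its downward closed sets. The resulting chart $e_1$ is positive. Its blocks are the classes of these preorders, so they are tied in every positive chart.

Identify the variables within each block of $e_1$. Low atoms remain low, and $e_1$ becomes tie-free. The target implies an atom exactly when the identified target implies the identified atom. Algorithm 1 determines these atoms with $O(n)$ further questions.

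For the lower bound, let $C_*$ consist of all weak comparisons inside the blocks of $e_0$. For each pair $(B,X)$ as above, obtain $C_{B,X}$ by deleting the comparisons $y\le x$ with $y\in B\setminus X$ and $x\in X$.

A chart satisfies $C_{B,X}$ but not $C_*$ exactly when it keeps the other blocks tied and splits $B$ into two levels, with $X$ the lower one. Such charts exist, and each determines $(B,X)$. On the target $C_*$, a deterministic learner therefore needs a separate question for each of the $\tau$ pairs. ∎
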